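\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ht}{^{\mathrm H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Diag}{Diag}

\title{Phase Unmixing with Fewer Sensors than Sources:\\ The Exact Threshold of the Lifting Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $K$ complex sources of known magnitudes from $M$ noisy linear mixtures by the semidefinite relaxation PhUnLift. Deleforge and Traonmilin proved that this method is stable when $M\ge K$, and left the under-determined case open. We determine its exact threshold for large Gaussian mixing matrices. For every distribution of source magnitudes, a scalar variational formula gives a number $\delta_*$ with $1/2<\delta_*<3/4$. When $M/K$ stays above $\delta_*$, PhUnLift is exact without noise, and its error is $O(\|n\|_2/\sqrt K)$ for all noise vectors $n$ simultaneously. When $M/K$ stays below $\delta_*$, it has minimizers with wrong phases even without noise.
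\end{abstract}

\noindent\textbf{Keywords:} Informed Source Separation, Semidefinite Programming, Phase Transition, Random Matrices

\section{Introduction}
Suppose that an array of $M$ sensors observes a linear mixture of $K$ complex sources,
\begin{equation}\label{eq:model}
y=As_0+n,
\end{equation}
with mixing matrix $A\in\Cx^{M\times K}$, sources $s_0\in\Cx^K$ and noise $n\in\Cx^M$. In \emph{phase unmixing}, introduced by Deleforge and Traonmilin \cite{DT} for informed source separation, $A$ and the magnitudes $b=|s_0|$ are given and the phases are sought. Their most successful method is a semidefinite program (SDP) called PhUnLift. For full-rank $A$ and $K\le M$, their Theorem 1 bounds its error by
\begin{equation}\label{eq:old}
\|\hat s-s_0\|_2\le\frac{2\sqrt2}{\sigma_{\min}(A)}\,\|n\|_2 .
\end{equation}
In that regime ordinary least squares is already stable. The magnitudes matter most when $K>M$. There, the experiments of \cite{DT} show exact recovery, and the authors ask for a theoretical explanation.

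In this paper we answer that question for large Gaussian mixing matrices. We extend \eqref{eq:old} to the under-determined setting, with a noise factor of optimal order, down to an explicit ratio $M/K=\delta_*$. We also prove that no such bound holds below this ratio. The magnitudes may follow any distribution on $(0,\infty)$.

\paragraph*{Related work.}
We know of no earlier analysis of PhUnLift for $K>M$. The best condition that we can derive from classical results uses only the discs $|s_k|\le b_k$, which the SDP implies. Recovery from the discs fails when some $h\in\ker A$ points into all of them. By Wendel's theorem \cite{Wendel}, this has threshold $M/K=3/4$ for all magnitudes. It is the complex analogue of the threshold $1/2$ for binary vectors \cite{DoTa,MR}. Our threshold is always strictly below $3/4$.

Guarantees for PhaseLift and PhaseCut \cite{CSV,WAM}, and thresholds for phase-only sensing \cite{CLM}, concern nonlinear measurements and do not apply to \eqref{eq:model}. Tightness results for SDPs in MIMO detection \cite{LLZZ} concern finite alphabets. Thresholds of related SDPs for synchronization were predicted by statistical physics in \cite{JMR}. Our certificate is a diagonal matrix that is positive on a random subspace, as in ellipsoid fitting \cite{SCPW}. The recently proved threshold for that problem \cite{MW,CPTX,KS} involves quadratically many points, whereas all dimensions are proportional here.

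The proof borrows several ideas. Inexact dual certificates come from \cite{Gross,CSV}, and the localization of convex estimators by Gaussian comparison from \cite{Gordon,TOH,MM}. Conditioning on a minimizer in order to study a spectrum is the Kac--Rice approach of \cite{MBB,CFM,AMS}. The fast concentration of spectral measures is from \cite{GZ}.

\section{Under-determined Phase Unmixing}
Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

\paragraph*{Lifting scheme.}
With $\widetilde A=[A,-y]$, the relaxation of \cite{DT} is
\begin{equation}\label{eq:sdp}\tag{PhUnLift}
\min_X\ f(X)=\tr(\widetilde AX\widetilde A\Ht)\quad\text{s.t.}\quad X\succeq0,\quad \operatorname{diag}X=(b_1^2,\dots,b_K^2,1).
\end{equation}
A feasible $X$ yields the estimate $\hat s(X)$ that has magnitudes $b$ and the phases of $X_{1:K,K+1}$. A zero entry receives an arbitrary phase. The true lifted matrix is $X_0=x_0x_0\Ht$ with $x_0=(s_0,1)$. It is feasible, and $f(X_0)=\|n\|^2$.

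\paragraph*{Random mixtures.}
We let $K\to\infty$. The entries of $A$ are independent standard circular complex Gaussians. The vector $s_0$ is deterministic, with arbitrary phases and positive magnitudes. We assume that the empirical distribution of $b_1,\dots,b_K$ converges weakly to a probability law $\beta$ on $(0,\infty)$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one.

\paragraph*{The threshold.}
Let $B\sim\beta$ and $g\sim\mathcal N(0,1)$ be independent. Define
\begin{equation}\label{eq:delta}
\delta_*(\beta)=\inf_{a,\mu}\ \max\left\{\E\,\frac{aB}{aB+\mu},\ \frac{1+\E(g+\mu)^2}{2}\right\},
\end{equation}
where the infimum is over numbers $a>0$ and measurable functions $\mu=\mu(g,B)>-aB$. The following theorem is proved in the supplementary material at the end of the paper.

\begin{theorem}\label{th:main}
For every $\beta$ we have $1/2<\delta_*(\beta)<3/4$. Moreover:
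\begin{enumerate}
\item[(i)] Suppose $\liminf M/K\ge\delta>\delta_*(\beta)$. There is a constant $C=C(\beta,\delta)$ such that w.h.p., for every $n\in\Cx^M$ and every feasible $X$,
\begin{equation}\label{eq:new}
\|\hat s(X)-s_0\|\le\frac{C}{\sqrt K}\Bigl(\|n\|+\sqrt{f(X)}\Bigr).
\end{equation}
In particular, every minimizer of \eqref{eq:sdp} has error at most $2C\|n\|/\sqrt K$. On the same event, $X_0$ is the unique minimizer when $n=0$.
\item[(ii)] Suppose $\limsup M/K<\delta_*(\beta)$ and $n=0$. Then w.h.p.\ \eqref{eq:sdp} has a minimizer $X$ with $\hat s(X)\ne s_0$.
\end{enumerate}
\end{theorem}

Exact recovery and stable recovery therefore begin at the same ratio. The noise in (i) may depend on $A$. Since \eqref{eq:new} holds for all feasible matrices, it also covers a solver that is stopped early at a feasible point.

The two terms of \eqref{eq:delta} reflect the two properties required of a dual certificate $\mu\in\R^K$. The first term governs whether $\Diag(\mu_k/b_k)$ is positive on a random subspace of codimension $M$. The second governs whether $\mu$ can be made orthogonal to that subspace. The difficulty is that $\mu$ depends on the subspace, and this could create an isolated negative eigenvalue. We reduce the absence of such an eigenvalue to one scalar inequality, and prove that inequality for every $\beta$ (Lemma~\ref{lem:ineq}).

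\section{Examples and Comparisons}
Lemma~\ref{lem:scalar} reduces \eqref{eq:delta} to two scalar unknowns $a,\theta>0$. If $w>0$ solves $g=\theta w^2/B+aB(1-1/w)$, the optimal pair satisfies
\[
\E w=\E w^2=\tfrac12\bigl(1+\theta^2\,\E[w^4/B^2]\bigr)=\delta_* .
\]
For equal magnitudes, numerical quadrature gives $\delta_*\approx0.72$. This value is only illustrative and is not used in any proof.

Unequal magnitudes can lower the threshold further. Let $B=1$ with probability $2/5$ and $B=R$ otherwise, and take $a=R^{-1/2}$. Choose $\mu=\max(-g,0)+\sqrt a$ when $B=1$, and $\mu=\max(-g,-\sqrt R/2)$ when $B=R$. Both terms of \eqref{eq:delta} tend to $3/5$ as $R\to\infty$. Hence any ratio above $3/5$ suffices when $R$ is large enough, while the disc constraints still need $3/4$.

Theorem~\ref{th:main} also improves \eqref{eq:old} for square Gaussian matrices. There $\sigma_{\min}(A)$ is of order $K^{-1/2}$ \cite{Edelman}, so \eqref{eq:new} gains a factor of order $K$. When $M=O(K)$, no estimator improves on the order $\|n\|/\sqrt K$ in the worst case. Indeed, replacing $s_0$ by a vector $s_1$ with the same magnitudes cannot be told apart from the noise $A(s_1-s_0)$, and $\|A\|=O(\sqrt K)$.

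\section{Conclusion}
We located the exact threshold of PhUnLift for Gaussian mixtures with any distribution of magnitudes, and proved stability of optimal order above it. Unlike \eqref{eq:old}, the result is asymptotic and needs a random mixing matrix independent of the sources. Structured mixing matrices remain to be studied. So does the local refinement that \cite{DT} applies after the SDP, which may succeed below $\delta_*$.

\appendix
\section*{Supplementary Material: Proof of Theorem~\ref{th:main}}

\section{Conventions and cited results}
The letters $c,C$ denote positive constants independent of $K$, which may change from line to line. Given $\delta\in(1/2,1)$, we put $\rho=1-\delta$ and let $d/K\to\rho$. The matrix $V\in\Cx^{K\times d}$ has independent $\mathcal N(0,1)$ real and imaginary parts. The real-linear map $x\mapsto\re Vx$ is then a standard real Gaussian $K\times2d$ matrix. Its transpose sends $\mu\in\R^K$ to a vector of norm $\|V\Ht\mu\|$.

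We write $\mathbf g$ for a standard Gaussian vector in $\R^K$. If $\chi$ is continuous and $|\chi(g,b)|\le C(1+g^2)$, then $K^{-1}\sum_k\chi(\mathbf g_k,b_k)\to\E\chi(g,B)$ in probability. We use this fact, Gaussian concentration for Lipschitz functions, and the usual bounds on extreme singular values of Gaussian matrices without comment. We also use the following results, in which $G$ is a standard real Gaussian $K\times q$ matrix.

\begin{enumerate}
\item[(R1)] \emph{Kashin's theorem} \cite{Kashin}. If $\limsup q/K<1$, then w.h.p.\ $\|Gx\|_1\ge cK\|x\|$ for all $x$.

\item[(R2)] \emph{Escape through a mesh} \cite{Gordon}. Let $S$ be a closed subset of the unit sphere of $\R^K$ with $\E\sup_{\mu\in S}\langle\mathbf g,\mu\rangle\le\sqrt q-c\sqrt K$. Then w.h.p.\ $S\cap\ker G^\top=\emptyset$.

\item[(R3)] \emph{Gaussian min-max theorem} \cite{Gordon,TOH,MM}. Let $\mathcal D\subset\R^q\times\R^K$ and $\mathcal Y\subset\R^K$ be compact, let $F$ be continuous, and let $\mathbf g'\in\R^q$ be standard Gaussian and independent of $\mathbf g$. Put
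\begin{align*}
\Phi(\mathcal D)&=\min_{(h,p)\in\mathcal D}\max_{v\in\mathcal Y}\ v^\top Gh+F(h,p,v),\\
\phi(\mathcal D)&=\min_{(h,p)\in\mathcal D}\max_{v\in\mathcal Y}\ \|h\|\langle\mathbf g,v\rangle+\|v\|\langle\mathbf g',h\rangle+F(h,p,v).
\end{align*}
Then $\Prob(\Phi<t)\le2\Prob(\phi\le t)$ for all $t$. If the sets are convex and $F$ is convex in $(h,p)$ and concave in $v$, then also $\Prob(\Phi>t)\le2\Prob(\phi\ge t)$.

\item[(R4)] \emph{Mar\v cenko--Pastur equation} \cite{SB}. Let $T$ be deterministic, real and diagonal, with empirical law converging to a probability law $H$ on $\R$. The spectral measure of $V\Ht TV/(2d)$ converges almost surely to a law $F_H$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}dF_H(x)$ satisfies, for $\im z>0$,
\begin{equation}\label{eq:MP}
z=z_H(m):=-\frac1m+\frac1\rho\int\frac{\lambda}{1+\lambda m}\,dH(\lambda).
\end{equation}

\item[(R5)] \emph{No outliers} \cite[Theorem 1.1]{Male}. Suppose moreover that the diagonal entries of $T$ take finitely many fixed values, each of positive $H$-mass. Then the least eigenvalue of $V\Ht TV/(2d)$ tends to $\min\operatorname{supp}F_H$. (To apply the cited theorem, view $V$ as an off-diagonal block of a GUE matrix.)
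\end{enumerate}

\section{The scalar problem}
For $\alpha,\gamma>0$, define functions $w>0$, $p$ and $\mu$ of $g\in\R$ by
\begin{equation}\label{eq:w}
g=\gamma w^2+\alpha(1-1/w),\qquad p=\gamma w^2,\qquad \mu=\alpha(1/w-1).
\end{equation}
Put $\kappa=\alpha\gamma$. Then $p=g+\mu$ and $p\mu=\kappa w(1-w)$. The functions $w$ and $p$ increase with $g$, and $-1<\mu'<0$. At $g=0$ we have $p=\mu\le\sqrt\kappa/2$. Where $w>1$ we have $\kappa(w-1)^2\le p|\mu|\le g^2/4$. Therefore
\begin{equation}\label{eq:dom}
p,\ |\mu|\le|g|+\sqrt\kappa,\qquad w\le1+|g|/\sqrt\kappa .
\end{equation}
We will take $\alpha=aB$ and $\gamma=\theta/B$. Then $\kappa=a\theta$, so these bounds do not depend on $B$.

\begin{lemma}\label{lem:scalar}
We have $1/2<\delta_*<3/4$. There are $a,\theta>0$ whose functions $w_*,p_*,\mu_*$ of $(g,B)$ satisfy
\begin{equation}\label{eq:mom}
\E w_*=\E w_*^2=\delta_*,\quad \E p_*\mu_*=0,\quad \E p_*^2=\E gp_*=2\delta_*-1,\quad \E\mu_*^2=2(1-\delta_*).
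\end{equation}
\end{lemma}

\begin{proof}
In \eqref{eq:delta}, take $\mu=-g$ for $g<0$, $\mu=0$ for $0\le g\le aB$, and $\mu=-aB/4$ for $g>aB$. Then $\E(g+\mu)^2<1/2$, and the first term is at most $2/3+o(1)$ as $a\to0$. Hence $\delta_*<3/4$.

Fix $a$ and use \eqref{eq:w}. As $\theta$ goes from $0$ to $\infty$, $\E w$ decreases strictly from $\infty$ to $0$, and $\E p^2$ increases. Both are continuous in $(a,\theta)$ by \eqref{eq:dom}. So there is a unique $\theta(a)$ with $\E w=(1+\E p^2)/2$, and this common value $\Delta(a)$ is continuous in $a$. The function $\mu$ of \eqref{eq:w} minimizes the convex expression $(g+\mu)^2+2\kappa\alpha/(\alpha+\mu)$ pointwise on $\mu>-\alpha$. Thus no competitor lowers both terms of \eqref{eq:delta} at this $a$, and $\delta_*=\inf_a\Delta(a)$.

Since $p\ge(g-aB)_+$, we have $\liminf_{a\to0}\Delta(a)\ge3/4$. If $\Delta(a)\le3/4$ along a sequence $a\to\infty$, then $\E\mu^2\le4$. This forces $w\to1$ in probability, contradicting $\E w\le3/4$. So the infimum is attained at some $a$. There $\E w=\delta_*$ and $\E p^2=2\delta_*-1>0$.

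Replacing $(a,\mu)$ by $(ta,t\mu)$ leaves the first term of \eqref{eq:delta} unchanged. The second has derivative $\E p\mu$ at $t=1$. If this were nonzero, we could lower the second term, and then lower the first by adding a small positive constant to $\mu$. Hence $\E p\mu=0$, which means $\E w^2=\E w$. The other identities follow from $g=p-\mu$.
\end{proof}

The next inequality is the one that excludes an isolated negative eigenvalue.

\begin{lemma}\label{lem:ineq}
For every $\beta$ we have $\E[(1-w_*)(1+p_*^2)]>0$.
\end{lemma}

\begin{proof}
We show that for all fixed $\alpha,\gamma>0$,
\begin{equation}\label{eq:class}
\E(w-\tfrac34)^2+\tfrac3{16}>\tfrac14\E gp+\E p^2(w-1).
\end{equation}
Averaging over $B$ and using \eqref{eq:mom} then gives $1-\delta_*>\E p_*^2(w_*-1)$, which is the claim.

Let $\varphi$ be the standard normal density. Since $\int_{|g|}^\infty r\varphi(r)\,dr=\varphi(g)$, we obtain \eqref{eq:class} by integrating
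\[
r\int_{-r}^r(w-\tfrac34)^2dg+\tfrac38r^2>\tfrac r4\bigl(p(r)-p(-r)\bigr)+\sum_\pm p(\pm r)^2\bigl(w(\pm r)-1\bigr)
\]
against $\varphi(r)\,dr$ on $(0,\infty)$. Rescaling $(g,\alpha,\gamma)$ reduces this inequality to $r=1$. Write $u=w(1)$, $v=w(-1)$ and $p_\pm=p(\pm1)$. As $v<1$, it suffices to prove
\begin{equation}\label{eq:unit}
S:=\int_{-1}^1(w-\tfrac34)^2dg+\tfrac38-\tfrac14(p_+-p_-)-p_+^2(u-1)>0 .
\end{equation}

\emph{Case $u\le1$.} The claim is clear if $p_+-p_-\le3/2$. Otherwise \eqref{eq:w} gives
\[
\alpha(1/v-1/u)=2-(p_+-p_-)<\tfrac12<p_+-1=\alpha(1/u-1),
\]
so $1-v/u\le u/v-1<1-u$. Then $p_+-p_-=p_+(1-v^2/u^2)\le2p_+(1-u)\le4p_+^2(1-u)$, and $S>0$.

\emph{Case $u>1$.} Put $x=u-1$. Then $p_+=1-\alpha x/(1+x)\in(0,1)$ and $\gamma<1$. Let $v_0=\alpha/(1+\alpha)$. From \eqref{eq:w} at $g=-1$,
\[
\int_v^{v_0}\alpha w^{-2}dw=p_-,\qquad 1<\frac{v_0}v=1+\frac{p_-}{1+\alpha}\le1+v^2 .
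\]
We claim that
\begin{equation}\label{eq:swap}
\int_0^v(w-\tfrac34)^2\,2\gamma w\,dw=p_-\Bigl(\frac{v^2}2-v+\frac9{16}\Bigr)\le\frac{p_-}4+\int_v^{v_0}(w-\tfrac34)^2\alpha w^{-2}dw .
\end{equation}
For $2/5\le v<1$ the bracket is below $1/4$. For $v<2/5$ we have $v_0\le6v/5<3/4$. The right side then exceeds the left by at least $p_-(\frac14-\frac45v+\frac{47}{50}v^2)$, and this quadratic has negative discriminant. This proves \eqref{eq:swap}.

Since $dg=(2\gamma w+\alpha w^{-2})\,dw$, \eqref{eq:swap} shows that $\int_{-1}^1(w-\frac34)^2dg+\frac14p_-$ is at least the sum of the three integrals
\begin{align*}
\int_0^u(w-\tfrac34)^2\,2\gamma w\,dw&=p_+\Bigl(\frac{x^2}2+\frac1{16}\Bigr),\\
\int_{v_0}^1(w-\tfrac34)^2\alpha w^{-2}dw&=\frac9{16}+\frac\alpha{1+\alpha}-\frac32\alpha\log\Bigl(1+\frac1\alpha\Bigr)=:N(\alpha)\ge0,\\
\int_1^u(w-\tfrac34)^2\alpha w^{-2}dw&\ge(1-p_+)\Bigl(\frac x4+\frac1{16}\Bigr).
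\end{align*}
The last line uses $\log u\le(u-1/u)/2$. As $(1-p_+)(1+x)=\alpha x$, we get $S\ge N(\alpha)+F(\alpha)$, where
\[
F(t)=\frac{x^2}2\Bigl(1-\frac{tx}{1+x}\Bigr)-x\Bigl(1-\frac{tx}{1+x}\Bigr)^2+\frac3{16}+\frac{tx}4 .
\]
For fixed $x$, the function $F$ is concave on $[0,1+1/x]$, and this interval contains $\alpha$. We have $F(1+1/x)>0$ and
\[
F(0)=\frac{(x-1)^2}2-\frac5{16},\qquad
F(\tfrac12)=\frac{(2x-1)^2(x^2+\frac72x+3)+\frac x2}{16(1+x)^2}>0 .
\]
So $F(\alpha)>0$ if $\alpha\ge1/2$, and we are done in that range. If $\alpha<1/2$, concavity gives $F(\alpha)>-\frac{80}{256}(1-2\alpha)$.

Finally, $N''(\alpha)=(3-\alpha)/(2\alpha(1+\alpha)^3)$, so $N$ is convex on $(0,1/2]$. Its tangent at $3/13$ gives, on this interval,
\[
N(\alpha)\ge\frac{81}{256}-\Bigl(\frac32\log\frac{16}3-\frac{481}{256}\Bigr)\alpha\ge\frac{81}{256}(1-2\alpha),
\]
because $\frac32\log\frac{16}3<2.511<\frac{643}{256}$. Hence $S>0$.
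\end{proof}

\section{Positivity on a random subspace}
The next two lemmas read the support of $F_H$ from \eqref{eq:MP}, in the manner of \cite{SC}.

\begin{lemma}\label{lem:edge}
Let $T$ be deterministic Hermitian matrices with $I+T\succeq cI$ and $\limsup K^{-1}\tr(I+T)^{-1}<\delta$. Then $V\Ht TV\succeq0$ w.h.p.
\end{lemma}

\begin{proof}
By unitary invariance we take $T$ diagonal. We may lower its entries and pass to subsequences. Round the diagonal entries of $(I+T)^{-1}$ up to a fine finite grid, and make the frequencies of the grid values converge. Then lower all entries of $T$ of vanishing frequency, and a small positive fraction of the others, to a common least value $\lambda_0\in(-1,0)$. Now (R5) applies, and we still have $\int(1+\lambda)^{-1}dH<\delta$. This inequality says that $z_H(1)>0$.

On $(0,-1/\lambda_0)$, an interval that contains $1$, the function
\[
t^2z_H'(t)=1-\frac1\rho\int\Bigl(\frac{\lambda t}{1+\lambda t}\Bigr)^2dH
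\]
decreases strictly from $1$ to $-\infty$. Let $t_*$ be its zero, so that $z_H(t_*)\ge z_H(1)>0$. The inverse of $z_H$ on $(0,t_*)$ is real-analytic on $(-\infty,z_H(t_*))$ and equals $m$ near $-\infty$. Thus $m$ continues analytically, with real values, across this half-line. By Stieltjes inversion, $\min\operatorname{supp}F_H\ge z_H(t_*)>0$. We conclude with (R5).
\end{proof}

The necessary condition below holds even for weights that depend on $V$.

\begin{lemma}\label{lem:bulk}
Fix $\delta'>\delta$ and $L,\eps>0$. Let $\mathcal W$ be the set of $w\in\R^K$ with $0\le w_k\le L\min(1,\sqrt{b_k})$ and $(\sum w_k)^2\ge\delta'K\sum w_k^2$. Then w.h.p., every $\mu\in\R^K$ with $\|\mu\|=\sqrt K$ and $V\Ht\Diag(\mu_k/b_k)V\succeq0$ satisfies
\begin{equation}\label{eq:cone}
\sum_k\mu_kw_k^2/b_k\ge-\eps K\qquad\text{for all }w\in\mathcal W.
\end{equation}
\end{lemma}

\begin{proof}
We first extend (R4) to dependent weights. Let $\widetilde V$ be the Frobenius projection of $V$ onto the convex set $\{\|V\|\le4\sqrt K\}$. Almost surely $\widetilde V=V$ for large $K$. For $\im z>0$ and $\lambda\in\R^K$, put
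\[
m_K(\lambda)=d^{-1}\tr\bigl(\widetilde V\Ht\Diag(\lambda)\widetilde V/(2d)-zI\bigr)^{-1}.
\]
Fix $R>0$ and let $\|\lambda\|_\infty\le R$. By the resolvent identity, $m_K$ is $C/K$-Lipschitz in $V$ for the Frobenius norm, and $C$-Lipschitz in $\lambda$ for the sup norm. A fixed deviation from the mean thus has probability at most $Ce^{-cK^2}$, while a net of the cube has $e^{CK}$ points. Hence $\sup_{\|\lambda\|_\infty\le R}|m_K(\lambda)-\E m_K(\lambda)|\to0$ almost surely.

For general $\lambda$, truncation at level $R$ changes $m_K$ by at most $C(z)\,\#\{k:|\lambda_k|>R\}/d$, by the rank inequality. Take countably many $z$ and $R$. We obtain an event of probability one on which the conclusion of (R4) holds for all sequences of weights whose empirical law converges, along any subsequence.

Work on this event, and suppose that pairs $(\mu,w)$ violate \eqref{eq:cone} for infinitely many $K$. Along a subsequence, the empirical law of $(b_k,\mu_k,w_k)$ converges to that of a triple $(B,\mu,w)$. Put $\lambda=\mu/B$ and let $H$ be its law. Since $|\mu_k|w_k^2/b_k\le L^2|\mu_k|$, uniform integrability gives
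\[
\E\lambda w^2\le-\eps,\qquad (\E w)^2\ge\delta'\,\E w^2 .
\]
Also $F_H$ is supported in $[0,\infty)$. So $m$ increases on $(-\infty,0)$ from $0$ to some $m_0\le\infty$.

Taking imaginary parts in \eqref{eq:MP} gives $\E|\lambda m/(1+\lambda m)|^2\le\rho$. By Fatou's lemma, $\E(\lambda t/(1+\lambda t))^2\le\rho$ for all $t\in(0,m_0)$. The integrand has a non-integrable pole at $t=-1/\lambda$. Integrating over compact intervals of $t$ therefore shows that $\lambda\ge-1/m_0$ almost surely.

If $m_0=\infty$, then $\lambda\ge0$, a contradiction. Otherwise take $x<0$ and $t=m(x)$. Then $1+t\lambda\ge1-t/m_0>0$, so \eqref{eq:MP} extends to $z=x$. It reads $\E(1+t\lambda)^{-1}=\delta-\rho xt$, and this is at most $\delta'$ for $x$ near $0$. By Cauchy--Schwarz,
\[
t\,\E\lambda w^2=\E(1+t\lambda)w^2-\E w^2\ge(\E w)^2/\delta'-\E w^2\ge0,
\]
again a contradiction.
\end{proof}

\section{The dual certificate}
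From now on $a,\theta$ are those of Lemma~\ref{lem:scalar}.

\begin{lemma}\label{lem:cert}
Let $\delta_*<\delta<1$. There are $\eps,C>0$, depending only on $\beta$ and $\delta$, such that w.h.p.\ there exist $\mu\in\R^K$ and a real diagonal $\Lambda$ with
\[
\|\mu\|+\|V\Ht\mu\|\le C\sqrt K,\qquad\|\Lambda\|\le C,\qquad\Lambda_{kk}+\eps^2\le\frac{\mu_k}{ab_k},\qquad V\Ht\Lambda V\succeq0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a convex loss.} For $0<\eps<1/2$, put $\eta=(1-\eps)\mu_*+t$ and $P=g+\eta$. Here $t>0$ is the root of
\[
t^2+2(1-\eps)t\,\E\mu_*=\eps(1-\eps)\E\mu_*^2 .
\]
By \eqref{eq:mom}, this choice gives $\E P\eta=0$. Since $\E\mu_*=\E p_*>0$, we have $t\le\sqrt\eps$.

We have $\eps<\partial_gP<1$, so we can define a smooth function $\psi(p,b)$ by $\psi(0,b)=0$ and $\psi'(P(g,b),b)=-\eta(g,b)$. Primes denote derivatives in $p$. By \eqref{eq:dom}, uniformly in $b$,
\[
0<\psi''<1/\eps,\qquad|\psi'(p,b)|\le C(1+|p|),\qquad-\psi'(p,b)>-(1-\eps)ab .
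\]
Define the bounded continuous functions
\[
\ell(p,b)=\min\Bigl\{\frac{-\psi'(p,b)}{ab},\frac1\eps\Bigr\}-\eps^2,\qquad\omega(p,b)=\frac1{1+\ell(p,b)}>0 .
\]
As $\eps\to0$, we have $\omega(P,B)\to w_*$ and $P\to p_*$. Moreover $\omega(P,B)\le1+2w_*$ and $|P|\le C(1+|g|)$. By dominated convergence and Lemmas~\ref{lem:scalar} and~\ref{lem:ineq}, we can fix $\eps$ so that
\begin{equation}\label{eq:three}
2\rho<\E\eta^2<1,\qquad\E\,\omega(P,B)<\delta,\qquad\E\bigl[(1-\omega(P,B))(1+P^2)\bigr]>0 .
\end{equation}

Append independent Gaussian columns to $V$ to obtain $V'\in\Cx^{K\times d'}$, where $q=2d'$ satisfies $q/K\to\E\eta^2$. Identify $\Cx^{d'}$ with $\R^q$ and write $Gh=\re V'h$. For $p\in\R^K$, set $\Psi(p)=\sum_k\psi(p_k,b_k)$ and $\mu(p)=-\nabla\Psi(p)$. Let $\xi\in\R^q$ be an independent standard Gaussian vector. Let $\hat h$ minimize $\Psi(Gh)+\langle\xi,h\rangle$ over $\|h\|\le2$, and put $\hat p=G\hat h$. The certificate will be
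\[
\mu=\mu(\hat p),\qquad\Lambda=\Diag(\ell(\hat p_k,b_k)).
\]

\emph{Step 2: locating the minimizer.} Let $\mathcal T(\zeta)$ be the open set of pairs $(h,p)$ for which the following three quantities are less than $\zeta$: the difference $|\|h\|-1|$, the difference $|\|p\|^2/K-\E P^2|$, and the bounded-Lipschitz distance between the empirical law of $(\log b_k,p_k)$ and the law of $(\log B,P)$. We show that $(\hat h,\hat p)\in\mathcal T(\zeta)$ w.h.p.\ for each $\zeta>0$.

Let $\mathcal D_0=\{\|h\|\le2,\ \|p\|\le6\sqrt K\}$. Choose $L\ge2$ so that $\Psi$ is $L\sqrt K$-Lipschitz on $\{\|p\|\le6\sqrt K\}$. Apply (R3) with $F=\Psi(p)-\langle v,p\rangle$ and $\mathcal Y=\{\|v\|\le L\sqrt K\}$. When $\|G\|\le3\sqrt K$, we have $\Phi(\mathcal D_0)=\min_{\|h\|\le2}\Psi(Gh)$. With $r=\|h\|$ and $\chi=p-r\mathbf g$, the function minimized in $\phi$ is
\[
U(h,p)=\Psi(p)+L\sqrt K\bigl(\|\chi\|+\langle\mathbf g',h\rangle\bigr)_+ .
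\]
Put $\eta^\circ_k=\eta(\mathbf g_k,b_k)$ and $p^\circ=\mathbf g+\eta^\circ$. In probability, $\Psi(p^\circ)/K$ converges to a constant, $\langle\eta^\circ,p^\circ\rangle=o(K)$, and $\|\eta^\circ\|=\|\mathbf g'\|+o(\sqrt K)$. The point $(-\mathbf g'/\|\mathbf g'\|,p^\circ)$ shows that $\phi(\mathcal D_0)\le\Psi(p^\circ)+o(K)$.

For a lower bound, let $\mathcal B(p)=\Psi(p)-\Psi(p^\circ)+\langle\eta^\circ,p-p^\circ\rangle$, which is nonnegative by convexity. Uniformly on $\mathcal D_0$,
\[
\Psi(p)-\Psi(p^\circ)=\mathcal B(p)-\langle\eta^\circ,\chi\rangle+r\|\eta^\circ\|^2+o(K).
\]
Since $L\sqrt K\ge2\|\eta^\circ\|$ w.h.p., it follows that
\[
U(h,p)-\Psi(p^\circ)\ge\mathcal B(p)+\bigl(\|\eta^\circ\|\|\chi\|-\langle\eta^\circ,\chi\rangle\bigr)+\|\eta^\circ\|\,\bigl|\|\chi\|-r\|\eta^\circ\|\bigr|-o(K).
\]
The three terms on the right are nonnegative. Suppose that the left side is at most $\tau K$, for a fixed $\tau\in(0,1)$. Then
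\[
\|p-rp^\circ\|^2=\bigl(\|\chi\|-r\|\eta^\circ\|\bigr)^2+2r\bigl(\|\eta^\circ\|\|\chi\|-\langle\eta^\circ,\chi\rangle\bigr)\le C\tau K,
\]
and so $\mathcal B(rp^\circ)\le C\sqrt\tau K$. The function $r\mapsto\mathcal B(rp^\circ)/K$ is convex, vanishes at $1$, and has a positive limit at each fixed $r\ne1$. So $|r-1|$ and $\|p-p^\circ\|/\sqrt K$ are as small as we wish when $\tau$ is small.

Thus for some $\tau>0$, w.h.p.\ $\phi(\mathcal D_0\setminus\mathcal T(\zeta))\ge\Psi(p^\circ)+\tau K$. By (R3), w.h.p.\ $\Phi(\mathcal D_0\setminus\mathcal T(\zeta))\ge\Phi(\mathcal D_0)+\tau K/2$. On the other hand $\Psi(\hat p)\le\Phi(\mathcal D_0)+4\|\xi\|$, and $\|\xi\|\le2\sqrt K$ w.h.p. Hence $(\hat h,\hat p)\in\mathcal T(\zeta)$ w.h.p. The same then holds for some sequence $\zeta_K\to0$.

In particular, $\hat h$ is an interior minimizer and solves
\begin{equation}\label{eq:kkt}
G^\top\mu(Gh)=\xi .
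\end{equation}
So $\|V\Ht\mu\|\le\|\xi\|$. This gives every assertion of the lemma except $V\Ht\Lambda V\succeq0$.

\emph{Step 3: conditioning on the minimizer.} For $G$ of full column rank, strict convexity makes $h\mapsto G^\top\mu(Gh)$ injective. The absolute value of its Jacobian is $J=\det(G^\top DG)>0$, where $D=\nabla^2\Psi(Gh)$. Change variables from $\xi$ to $h$. On the event that \eqref{eq:kkt} has a solution $h$, the pair $(G,h)$ has density proportional to
\[
J\exp\bigl(-\tfrac12\|G\|_F^2-\tfrac12\|G^\top\mu(Gh)\|^2\bigr).
\]
Condition on $h$ and $p=Gh$, with $(h,p)\in\mathcal T(\zeta_K)$. This fixes $r=\|h\|$, $\mu$, $D$ and $\Lambda$. All estimates below are uniform over such pairs.

Choose a unitary basis $e_1=h/r,e_2,\dots,e_{d'}$ whose first $d+1$ vectors span a space containing $\Cx^d\times\{0\}$. In the real basis $(e_j,-ie_j)_j$, the columns of $G$ are the vectors $\re V'e_j$ and $\im V'e_j$, and the first one is $p/r$. By the density above, the conditional law of $G$ is $J\,d\mathbb Q/\E_{\mathbb Q}J$, where under $\mathbb Q$
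\[
G=[\,p/r,\ \Sigma^{1/2}\Gamma\,],\qquad\Sigma=(I+\mu\mu^\top)^{-1},
\]
and $\Gamma$ is a standard real Gaussian $K\times(q-1)$ matrix. We claim that
\begin{equation}\label{eq:contig}
\E_{\mathbb Q}J^2\le C(\E_{\mathbb Q}J)^2 .
\end{equation}

Let $\mathcal I$ be the set of $k$ for which $(\log b_k,p_k)$ lies in a large fixed square. Then $|\mathcal I|\ge q+cK$, $\|p_{\mathcal I}\|^2\ge cK$, and $D_{kk}\ge c$ on $\mathcal I$. Let $\mathcal E$ be the space of vectors supported on $\mathcal I$ and orthogonal to $p$ and $\mu$. For $v=(v_1,v')\in\R^q$, the projections of $Gv$ and $\Gamma v'$ onto $\mathcal E$ coincide. Hence w.h.p.\ under $\mathbb Q$, for all $v$,
\[
\|(Gv)_{\mathcal I}\|\ge c\sqrt K\|v'\|,\qquad\|(Gv)_{\mathcal I}\|\ge c\sqrt K|v_1|-C\sqrt K\|v'\| .
\]
On this event, all singular values $\sigma_j$ of $D^{1/2}G$ are at least $c_0\sqrt K$, for a constant $c_0>0$.

Put $\mathcal L=2\sum_j\log\max(\sigma_j,c_0\sqrt K)$. Then $J\le e^{\mathcal L}$, with equality w.h.p. By Mirsky's inequality and $\|D\|\le1/\eps$, the function $\mathcal L$ is $C$-Lipschitz in $\Gamma$. Gaussian concentration gives $\E_{\mathbb Q}J^2\le C\exp(2\E_{\mathbb Q}\mathcal L)$ and $\E_{\mathbb Q}J\ge c\exp(\E_{\mathbb Q}\mathcal L)$. This proves \eqref{eq:contig}. By Cauchy--Schwarz, it now suffices to prove $V\Ht\Lambda V\succeq0$ w.h.p.\ under $\mathbb Q$.

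\emph{Step 4: positivity.} Let $\Gamma_1$ be the first column of $\Gamma$, and put
\[
u=rV'e_1=p+ir\Sigma^{1/2}\Gamma_1,\qquad\Omega=(I+\Lambda)^{-1},\qquad\sigma=u\Ht(I-\Omega)u .
\]
The norm of $\Sigma^{1/2}\Gamma_1-\Gamma_1$ is bounded in probability. So $\sigma/K$ converges to the last expectation in \eqref{eq:three}. Thus w.h.p.\ $\sigma\ge cK$ and $\|u\|^2\le CK$. Also $u\Ht\Lambda u=\sigma+u\Ht\Lambda\Omega\Lambda u>0$. Define
\[
\Lambda_u=\Lambda-\frac{\Lambda uu\Ht\Lambda}{u\Ht\Lambda u},\qquad T=\Sigma^{1/2}\Lambda_u\Sigma^{1/2}.
\]
The Sherman--Morrison formula gives
\[
(I+\Lambda_u)^{-1}=\Omega+\sigma^{-1}(I-\Omega)uu\Ht(I-\Omega),
\]
which is positive definite and bounded. So $\Lambda_u\succeq-(1-c)I$ for some $c\in(0,1)$. Since $\Sigma\preceq I$, we also have $I+T\succeq cI$. The matrix $T-\Lambda$ has rank at most $3$, so
\[
K^{-1}\tr(I+T)^{-1}=K^{-1}\tr\Omega+O(1/K)\longrightarrow\E\,\omega(P,B)<\delta .
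\]
Write $V'[e_2,\dots,e_{d+1}]=\Sigma^{1/2}V''$. Under $\mathbb Q$, the $K\times d$ matrix $V''$ has independent $\mathcal N(0,1)$ real and imaginary parts and is independent of $T$. Lemma~\ref{lem:edge} gives $(V'')\Ht TV''\succeq0$ w.h.p.

Every vector in the range of $V$ has the form $v=zu+\Sigma^{1/2}V''x$ with $z\in\Cx$. Minimizing over $z$ gives $v\Ht\Lambda v\ge(V''x)\Ht TV''x\ge0$.
\end{proof}

\section{End of the proof}
The bounds on $\delta_*$ are in Lemma~\ref{lem:scalar}. Absorbing the phases of $s_0$ into the columns of $A$ preserves the law of $A$, so we assume $s_0=b$. The kernel of a complex Gaussian $(K-d)\times K$ matrix is a uniformly distributed subspace. We may therefore realize it as the range of $V$.

\paragraph*{Stability above the threshold.}
We may lower $\delta$ so that $\delta_*<\delta<1$ and $M\ge\delta K$ for large $K$. Let $A'$ consist of the first $\lfloor\delta K\rfloor$ rows of $A$, with $\ker A'=\operatorname{range}V$. Let $\Pi$ be the orthogonal projection onto $(\ker A')^\perp$. Since $2\rho<1$, there is $b_->0$ such that $\mathcal I=\{k:b_k\ge b_-\}$ has at least $2d+cK$ elements. By (R1) and the singular value bounds, w.h.p.
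\begin{equation}\label{eq:events}
A\Ht A\succeq cK\,\Pi,\qquad\|V\|\le C\sqrt K,\qquad\sum_{k\in\mathcal I}|\re(Vx)_k|\ge cK\|x\|\quad\text{for all }x.
\end{equation}
Work on the intersection of this event with that of Lemma~\ref{lem:cert}. Neither involves $n$.

Write a feasible matrix as
\begin{equation}\label{eq:X}
X=\begin{pmatrix}ss\Ht+W&s\\s\Ht&1\end{pmatrix},\qquad W\succeq0 .
\end{equation}
Put $h=s-b$, $Z=hh\Ht+W$ and $\nu=(\|n\|+\sqrt{f(X)})/\sqrt K$. The diagonal constraints read
\begin{equation}\label{eq:diag}
0\le Z_{kk}=-2b_k\re h_k .
\end{equation}
We have $f(X)=\|Ah-n\|^2+\tr(AWA\Ht)$, so the triangle inequality gives $\tr(AZA\Ht)\le K\nu^2$. Hence $\|\Pi h\|^2\le\tr(\Pi Z)\le C\nu^2$. Write $h=Vx+\Pi h$.

The matrix $\Lambda$ is bounded and nonnegative on $\ker A'$, so $\Lambda+\frac{\eps^2}2I+C\Pi\succeq0$. Using \eqref{eq:diag} and Lemma~\ref{lem:cert},
\[
\frac{\eps^2}2\tr Z\le\sum_k\frac{\mu_k}{ab_k}Z_{kk}+C\nu^2=-\frac2a\langle\mu,\re h\rangle+C\nu^2\le C\bigl(\sqrt K\|x\|+\sqrt K\nu+\nu^2\bigr).
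\]
By \eqref{eq:diag} and \eqref{eq:events} we also have
\[
\tr Z\ge2b_-\sum_{k\in\mathcal I}|\re h_k|\ge cK\|x\|-C\sqrt K\nu .
\]
For large $K$, these two bounds imply
\[
K\|x\|+\tr Z\le C(\sqrt K\nu+\nu^2).
\]
If $\nu\le\sqrt K$, then $\|h\|\le C\sqrt K\|x\|+C\nu\le C\nu$. If $\nu>\sqrt K$, then $\|h\|^2\le\tr Z\le C\nu^2$. Each $\hat s_k$ is a nearest point to $s_k$ on the circle of radius $b_k$, so $\|\hat s(X)-b\|\le2\|h\|$. This proves \eqref{eq:new}. A minimizer has $f(X)\le\|n\|^2$. When $n=0$ it therefore has $\nu=0$, so $Z=0$ and $X=X_0$.

\paragraph*{Failure below the threshold.}
Without noise, adding rows to $A$ can only shrink the set of minimizers. So we may assume $M/K\to\delta\in(1/2,\delta_*)$ and $\ker A=\operatorname{range}V$. Fix $\delta'\in(\delta,\delta_*)$, and put $w_L=\min(w_*,L,L\sqrt B)$. By \eqref{eq:mom} and dominated convergence, we can choose $L$ large and $\eps>0$ small so that
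\[
(\E w_L)^2>\delta'\,\E w_L^2,\qquad\bigl(\E(\theta w_L^2/B-g)^2\bigr)^{1/2}+\theta\eps<\sqrt{2\rho}.
\]
Let $\mathcal S$ be the deterministic closed set of vectors $\mu$ that have norm $\sqrt K$ and satisfy \eqref{eq:cone}. The vector $w_k=w_L(\mathbf g_k,b_k)$ lies in $\mathcal W$ w.h.p. With $p_k=\theta w_k^2/b_k$, we get w.h.p., for all $\mu\in\mathcal S$,
\[
\langle-\mathbf g,\mu\rangle=\langle p-\mathbf g,\mu\rangle-\langle p,\mu\rangle\le\sqrt K\|p-\mathbf g\|+\theta\eps K\le(\sqrt{2\rho}-c)K .
\]
The supremum over $\mathcal S$ never exceeds $\sqrt K\|\mathbf g\|$, so its expectation obeys the same bound up to $o(K)$. By (R2), w.h.p.\ no $\mu\in\mathcal S$ has $V\Ht\mu=0$. Together with Lemma~\ref{lem:bulk}, this shows that w.h.p.\ no nonzero $\mu\in\R^K$ satisfies
\begin{equation}\label{eq:nocert}
V\Ht\mu=0\qquad\text{and}\qquad V\Ht\Diag(\mu_k/b_k)V\succeq0 .
\end{equation}

Consider the convex cone $\{((VYV\Ht)_{kk}/b_k)_k:Y\succ0\}$ and the subspace $\{\re Vx:x\in\Cx^d\}$ of $\R^K$. If they were disjoint, the normal of a separating hyperplane would satisfy \eqref{eq:nocert}. So there are $Y\succ0$ and $h\in\ker A$ with $(VYV\Ht)_{kk}=-2b_k\re h_k$ for all $k$. In particular $h\ne0$.

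For small $\tau>0$, take $s=b+\tau h$ and $W=\tau VYV\Ht-\tau^2hh\Ht\succeq0$ in \eqref{eq:X}. The resulting $X$ is feasible and has $f(X)=0$, so it is a minimizer. Since $2d<K$, the map $x\mapsto\im Vx$ is almost surely injective. Thus $\im s\ne0$, and $\hat s(X)\ne s_0$. \qed

\end{document}
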